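# Exponential Mixing of Event-triggered Anytime Control for Generic Cone-preserving Linear Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a disturbance-free control loop whose sensor uses an erasure channel only when the state is outside a ball, and whose controller buffers inputs against random processor availability. The loop is discontinuous and each state has finitely many successors, so the usual Feller and irreducibility arguments do not apply. We consider unstable linear plants of order at least two whose open- and closed-loop matrices strictly preserve a common cone. Channel and processor availability are i.i.d. and non-degenerate, and the loop without trigger is exponentially stable in some moment. For almost every such system, we prove that there is exactly one stationary law on the cone minus the origin, and that it is approached exponentially fast from every non-zero state in the cone. The limiting channel utilization does not depend on the threshold. Convergence fails for scalar loops of this kind and for some non-generic loops of every order. For real-analytic non-linear loops, under a stability and a non-grazing condition, we prove that all limits of time-averaged laws are stationary.

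## I. Introduction

Event-triggered controllers are judged by two long-run averages: how often they transmit and how large the state is. These numbers describe a design only if the closed loop forgets its initial condition. It is therefore important to know when the loop has a unique statistical equilibrium, and how quickly that equilibrium is reached.

Sequence-based anytime control [2] stores tentative future inputs for periods without processor time. Quevedo, Gupta, Ma and Yüksel [1] combined it with a threshold trigger and an erasure channel. They bounded moments of the state and obtained invariant measures when the feedback is continuous and vanishes inside the trigger ball. They left ergodicity and rates of convergence open. Later work gives stability conditions for multiple control laws [3] and Markovian channels [4].

Standard results on ergodicity and its rate require irreducibility [5], [6]. In event-triggered control this is obtained from process noise with a density; see, e.g., [7]. In the disturbance-free model of [1], a linear loop started from two typical states has mutually singular laws at all times. Deterministic event-triggered loops can have periodic, quasi-periodic or chaotic traffic [8]. For a scalar linear plant without buffering, the logarithm of the state is a switching random walk, for which an invariant measure is known explicitly [9], [10]. We know of no earlier uniqueness or rate result for the disturbance-free loop with an unstable plant of higher order.

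In the present work we show that the randomness of the channel and the processor can take the place of process noise. Theorems 2 and 4 give unique ergodicity and exponential convergence for almost every linear loop of order at least two with a strictly invariant cone. The plant must be unstable, the untriggered loop stable in some moment, the resources non-degenerate, and the initial state a non-zero point of the cone. The class contains positive systems, and plants with one real unstable pole under nearly modal feedback. Theorem 3 concerns the trade-off that motivated [1]: in this class, raising the threshold saves no transmissions in the long run. For non-linear plants we prove only stationarity (Theorem 1), without the continuity requirement of [1].

The main tool is Dolgopyat's cancellation method [11], in a form close to [12]. The method has been applied to i.i.d. matrix products [13] and to piecewise hyperbolic contact flows [14]. Here the law of the next matrix depends discontinuously on the state, and no invariant measure is known beforehand. We also use a complexity count in the spirit of [15], asymptotic coupling [16], a Noetherian argument of the type in [17], and the quasi-Feller idea of [18]. The genericity proof extends the exponential separation arguments of [19], [20] so that they hold uniformly in the initial direction. It uses complex cones as in [21].

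*Notation.* We write $|x|$ for the Euclidean norm, $\mathbf{Pr}$ for probability and $\mathbf E$ for expectation. A *word* $a$ is a finite string over $\{0,1\}$, read in time order, and $|a|$ is its length. Given maps $f_0,f_1$, the map $f_a$ applies the letters of $a$ in that order, and likewise for matrices $M_a$. Unnumbered constants $C,c>0$ may change from line to line. They do not depend on time, on the initial state, or on the parameters $R,r,\xi$ used below.

## II. Event-triggered Anytime Control over an Erasure Channel

We use the model of [1]. The plant is $x(k+1)=f(x(k),u(k))$, with $x\in\mathbb R^n$ and $u\in\mathbb R^p$, and $\kappa$ is a given feedback. The sensor transmits when $|x(k)|\ge d$, where $d>0$, and is silent otherwise. A packet arrives with probability $q$. The processor then calculates $j\in\{0,\dots,\Lambda\}$ inputs with probability $p_j$, by iterating $\kappa$ and the model.

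New inputs replace the buffer contents. If there are none, the buffer is shifted. Silence empties the buffer, and an empty buffer gives zero input.

Let $\nu(k)$ be the number of inputs obtained if the sensor transmits at time $k$. The effective buffer length satisfies

$$
\lambda(k)=\begin{cases}0&\text{if the sensor is silent,}\\ \nu(k)&\text{if it transmits and }\nu(k)\ge1,\\ \max\{\lambda(k-1)-1,0\}&\text{otherwise.}\end{cases}\tag{1}
$$

Put $f_0(x)=f(x,0)$ and $f_1(x)=f(x,\kappa(x))$, both assumed continuous. Since predictions are exact,

$$
x(k+1)=f_{\sigma(k)}(x(k)),\qquad \sigma(k)=\min\{\lambda(k),1\}.\tag{2}
$$

We call $\sigma(k)$ the *mode*. The process $z(k)=(x(k),\lambda(k-1))$ is Markovian, with transition operator $P$. Taking $\Lambda=1$ gives the unbuffered baseline algorithm. The *untriggered loop* is the one whose sensor always transmits.

**Assumption 1 (Channel and processor).** The $\nu(k)$ are i.i.d. and independent of $z(0)$. Both $\mathbf{Pr}\{\nu=0\}=1-q+qp_0$ and $\mathbf{Pr}\{\nu=1\}=qp_1$ are positive.

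**Assumption 2 (Stability without trigger).** There are $\gamma<1$ and a function $V$ with $\varphi_1(|x|)\le V(x)\le\varphi_2(|x|)$, where $\varphi_1,\varphi_2\in\mathscr K_\infty$, such that the untriggered loop satisfies $\mathbf E V(x(k))\le C\gamma^kV(x(0))$ from every $z(0)$.

Assumption 2 follows from the hypotheses of [1, Thm. 3]. These are $V\circ f_0\le\alpha V$, $V\circ f_1\le\rho V$ (here required everywhere) with $\rho<1$, and $\Omega=\alpha\,\mathbf E\rho^{\Delta-1}<1$. Here $\Delta$ is the time between empty buffers in the untriggered loop. Indeed, choose $t>1$ with $t\rho<1$ and $t\alpha\,\mathbf E(t\rho)^{\Delta-1}<1$. Summing over buffer cycles gives $\sum_kt^k\,\mathbf EV(x(k))\le CV(x(0))$.

**Lemma 1 (Moment bound).** Under Assumptions 1 and 2, $\mathbf EV(x(k))\le C\gamma^k\,\mathbf EV(x(0))+C$.

*Proof.* Let $\tilde x_j$ be the untriggered loop started from $z(j)$ at time $j$ and driven by the same $\nu$. Considering the last silent instant gives

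$$
V(x(k))\le V(\tilde x_0(k))+\sum_{j<k}1_{\{|x(j)|<d\}}V(\tilde x_{j+1}(k)).
$$

When $|x(j)|<d$, the value $V(x(j+1))$ is bounded. Now apply Assumption 2 to each term. ∎

## III. Stationarity with Non-linear Plants

The stationarity results of [1] assume that $\kappa$ is continuous and zero in the ball. For a linear plant with $V$ a power of a norm, this forces the open loop to be stable. We use the following condition instead.

**Assumption 3 (No grazing cycle).** The maps $f_0,f_1$ are real-analytic on $\mathbb R^n$. There are no point $x$ and non-empty word $a$ such that $|f_a^j(x)|=d$ for all $j\ge0$.

**Lemma 2 (Grazing is rare).** Under Assumption 3, for every $\eta>0$ there are $\delta>0$ and $J\in\mathbb N$ with the following property. Under any mode sequence, at most $\eta J$ of any $J$ consecutive states satisfy $\big||x|-d\big|\le\delta$.

*Proof.* For a subset $Z$ of the sphere $\{|x|=d\}$, let $n_Z(J)$ be the largest possible number of visits to $Z$ among $J$ consecutive states. Call $Z$ *frequent* if $\limsup_J n_Z(J)/J>0$.

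Suppose that the sphere is frequent. The ring of functions analytic near a compact semianalytic set is Noetherian [22]. Hence, among the frequent subsets of the sphere defined by analytic equations on $\mathbb R^n$, there is a minimal one, $Z$.

If $Z$ is visited $\eta'J$ times, then all but $\eta'J/2+1$ visits are followed by another within $2/\eta'$ steps. Thus $Z\cap f_a^{-1}(Z)$ is frequent for one of finitely many non-empty words $a$. Minimality gives $f_a(Z)\subseteq Z$, contradicting Assumption 3.

So we can fix $J$ such that at most $\eta J$ of $J$ consecutive states lie on the sphere. If no $\delta$ worked, take counterexamples with $\delta\to0$. Along a subsequence, they have the same word and the same near-visit times, and the first near-visit converges. The limit has too many exact visits. ∎

**Theorem 1 (Stationarity).** Suppose that Assumptions 1 to 3 hold and $\mathbf EV(x(0))<\infty$. Then the averaged laws $\mu_T=\frac1T\sum_{k<T}\mathrm{Law}(z(k))$ are tight. Every limit point $\pi$ is invariant, gives no mass to $\{|x|=d\}$, and satisfies $\mathbf E_\pi\varphi_1(|x|)\le C$.

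*Proof.* Lemma 1 gives tightness and the moment bound. By Lemma 2, $\pi\{||x|-d|<\delta\}\le\eta$, so the sphere is $\pi$-null. For bounded continuous $h$, the function $Ph$ is continuous off the sphere. We can therefore pass to the limit in $|\mu_T(Ph)-\mu_T(h)|\le2\sup|h|/T$. ∎

## IV. Ergodicity with Linear Plants - Preliminaries

From now on $f(x,u)=Ax+Bu$ and $\kappa(x)=Kx$. Put $M_0=A$ and $M_1=A+BK$. A *proper cone* is closed, convex and pointed, and has non-empty interior.

**Assumption 4 (Invariant cone).** We have $n\ge2$, and there is a proper cone $\mathcal C$ such that $M_0$ and $M_1$ map $\mathcal C\setminus\{0\}$ into its interior. The spectral radius $\alpha_0$ of $A$ exceeds one. Assumption 2 holds with $V(x)=|x|^s$ for some $s\in(0,1]$.

By Jensen's inequality, exponential stability in any positive moment suffices for the last requirement.

By Perron–Frobenius theory, $A^j/\alpha_0^j\to v\ell^T$, where $v$ is interior to $\mathcal C$, $\ell^Tx>0$ on $\mathcal C\setminus\{0\}$, and $\ell^Tv=1$. We rescale so that $d=1$ and describe $x\in\mathcal C\setminus\{0\}$ by

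$$
\theta=x/\ell^Tx\in\Theta=\{x\in\mathcal C:\ell^Tx=1\},\qquad y=\log|x|.
$$

A word acts by $(\theta,y)\mapsto(g_a\theta,\ y+\phi_a(\theta))$, where

$$
g_a\theta=M_a\theta/\ell^TM_a\theta,\qquad \phi_a(\theta)=\log\big(|M_a\theta|/|\theta|\big).
$$

**Assumption 5 (Genericity).**

1. $M_0$ and $M_1$ are invertible and have no common invariant subspace except $\{0\}$ and $\mathbb R^n$.
2. No $M_a$ with $|a|\ge1$ has an eigenvalue of modulus one.
3. For each $\eta>0$ there is $C$ such that, for all large $b$ and all $\theta,\theta'\in\Theta$, at most $e^{\eta b}$ words of length $b$ satisfy $|g_a\theta-\theta'|\le e^{-Cb}$.

Section VII shows that Assumption 5 holds almost everywhere. Part 2 implies Assumption 3, since every orbit of $M_a$ then tends to zero or to infinity.

For invertible $M_0,M_1$ there are $C_0\ge1$ and $\tau<1$ such that, for all words,

$$
C_0^{-|a|}|\theta-\theta'|\le|g_a\theta-g_a\theta'|\le C_0\tau^{|a|}|\theta-\theta'|,\tag{3}
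$$

$$
|\phi_a|\le C_0|a|,\qquad|\nabla\phi_a|\le C_0,\qquad\|\nabla^2\phi_a\|\le C_0.\tag{4}
$$

The lower bound in (3) comes from invertibility, and the upper bound is Birkhoff's contraction theorem [23]. The derivative bounds follow from $|M_a\theta|\ge c\|M_a\|$. This holds because the first letter maps $\Theta$ into a compact subset of the interior of $\mathcal C$.

We use the distance $\operatorname{dist}(z,z')=|\theta-\theta'|+|y-y'|+1_{\{\lambda\ne\lambda'\}}$.

As a device for the proofs, we introduce the *dithered loop* of width $R\in(0,1]$, with transition operator $P_R$. Its sensor transmits when $y(k)\ge R\varsigma(k)$. The $\varsigma(k)$ are i.i.d., independent of $\nu$, with a fixed $C^\infty$ density supported in $[-1,1]$. Driven by the same $\nu$, the actual and dithered loops agree until they enter the *layer* $\{|y|\le R\}$.

Consider two loops with equal initial buffer lengths and the same driving variables. By (3) and (4), their distance grows by at most a constant factor while their trigger decisions agree. For dithered loops it follows that

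$$
\mathbf{Pr}\{\text{the decisions differ within }k\text{ steps}\}\le Ck\operatorname{dist}(z,z')/R.\tag{5}
$$

Choose $c_*>0$ below both $\ell^Tx$ and $\ell^TM_1x$ for all $x\in\mathcal C$ with $y\ge-1$. Since $M_0$ increases $\ell^Tx$, the set

$$
\mathbb X=\{(x,\lambda):x\in\mathcal C,\ \ell^Tx\ge c_*\}
$$

is invariant for the actual loop and for all dithered loops.

**Lemma 3 (Available blocks).** Under Assumptions 1, 4 and 5 there is $c_1>0$ with the following property. For each large $L$ there are $c_2>0$ and sets $\mathcal A_0,\mathcal A_1$ of words of length $L$ such that:

(a) Given any mode history of a dithered loop started in $\mathbb X$, there is $\iota\in\{0,1\}$ such that each word in $\mathcal A_\iota$ comes next with probability at least $c_2$.

(b) For each $\iota$ and $|\theta-\theta'|\le c_1$, some $a,a'\in\mathcal A_\iota$ satisfy

$$
|(\phi_a-\phi_{a'})(\theta)-(\phi_a-\phi_{a'})(\theta')|\ge c_1|\theta-\theta'|.
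$$

*Proof.* Choose $L_0$ such that $L_0$ steps in mode 0 take $\mathbb X$ into $\{y>C_0n+1\}$. Let $\mathcal A_\iota$ consist of the words $\iota\,0^{L_0}\mathsf e\,0\cdots0$ of length $L$ with $|\mathsf e|<n$.

The mode history determines $x$. Take $\iota=1$ if the sensor transmits at $x$ with probability at least $1/2$, and $\iota=0$ otherwise. That trigger decision, together with $\nu=1$, gives mode $\iota$ and a buffer length of at most one. Each remaining letter is produced when $\nu$ equals that letter. This proves (a).

For (b), put $\mathsf u=\iota0^{L_0}$ and take a unit vector $t\in\ker\ell^T$. As $L\to\infty$, the derivative of $\phi_a+\log|\theta|$ along $t$ converges uniformly to

$$
\ell^TM_{\mathsf e}M_{\mathsf u}t\,\big/\,\ell^TM_{\mathsf e}M_{\mathsf u}\theta .
$$

By Assumption 5.1, the rows $\ell^TM_{\mathsf e}$ with $|\mathsf e|<n$ span $\mathbb R^n$. If these quotients were all equal, $t$ would thus be a multiple of $\theta$, which is impossible. By compactness their spread has a positive lower bound. The second-derivative bound in (4) now gives (b). ∎

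Assumptions 1, 4 and 5 remain in force through Section VI. Put $C_1=2C_0+3$ and fix $L$ so large that

$$
\epsilon_1:=C_1C_0\tau^L\le\min\{e^{-6},c_1/32\}.
$$

We call words of length $L$ *blocks*. By Lemma 3(a), each word of length $b$ has probability at most $(1-c_2)^{\lfloor b/L\rfloor}$. Assumption 5.3 then provides $c_0\in(0,1]$ and a time $b=\lfloor c\log\xi\rfloor$ such that

$$
\mathbf{Pr}\{|\theta(b)-\theta'|\le1/\xi\}\le\xi^{-2c_0}\tag{6}
$$

for all large $\xi$, all $\theta'$, and every dithered loop started in $\mathbb X$.

## V. Smoothing by Random Dropouts

Directions contract, but differences in $y$ do not. We show that averaging over the modes nevertheless removes fine detail in $y$.

**Lemma 4 (Cancellation).** Let $\mathsf w$ be the first $m=\lceil\log\xi\rceil$ blocks of modes of a dithered loop started in $\mathbb X$. Let $\zeta$ be any random variable with $|\zeta|\le1$. With their joint law fixed, put

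$$
G(\theta)=\mathbf E\{\zeta e^{\mathrm i\xi\phi_{\mathsf w}(\theta)}\},\qquad\theta\in\Theta .
$$

Suppose that a probability measure $\mu$ on $\Theta$ gives mass at most $\xi^{-c_0}$ to every ball of radius $1/\xi$. Then $\int|G|\,d\mu\le\xi^{-c}$ for all large $\xi$.

*Proof. Step 1: majorants.* For a prefix $\mathsf u$ made of whole blocks and having positive probability, write $\mathsf w=\mathsf u\mathsf w'$ and $G_{\mathsf u}=\mathbf E\{\zeta e^{\mathrm i\xi\phi_{\mathsf w'}}\mid\mathsf u\}$. If $\beta_a$ is the conditional probability that the next block is $a$, then

$$
G_{\mathsf u}=\sum_a\beta_ae^{\mathrm i\xi\phi_a}\,G_{\mathsf ua}\circ g_a .
$$

By backward induction we construct positive functions $H_{\mathsf u}$ with

$$
|G_{\mathsf u}|\le H_{\mathsf u},\qquad|\nabla G_{\mathsf u}|\le C_1\xi H_{\mathsf u},\qquad|\nabla H_{\mathsf u}|\le C_1\xi H_{\mathsf u}.\tag{7}
$$

For complete words take $H_{\mathsf u}=1$. Otherwise put

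$$
\tilde H=\sum_a\beta_aH_{\mathsf ua}\circ g_a,\qquad\psi=\frac{G_{\mathsf u}}{\tilde H},\qquad\psi_a=e^{\mathrm i\xi\phi_a}\frac{G_{\mathsf ua}}{H_{\mathsf ua}}\circ g_a,\qquad\chi_{\mathsf u,a}=\frac{3+\operatorname{Re}\psi_a\bar\psi}4,
$$

and define

$$
H_{\mathsf u}=\tilde H\,\frac{3+|\psi|^2}4=\sum_a\beta_a\,\chi_{\mathsf u,a}\,H_{\mathsf ua}\circ g_a.\tag{8}
$$

We have $|\psi|\le1$ and $|\psi_a|\le1$. Also $|\nabla\tilde H|\le\xi\tilde H$ and $|\nabla G_{\mathsf u}|\le(C_0+1)\xi\tilde H$, so $|\nabla\psi|\le(C_0+2)\xi$. Since $(3+|\psi|^2)/4\ge\max\{|\psi|,3/4\}$, (7) follows.

*Step 2: points without gain.* Let $\mathcal A_\iota$ be the set given by Lemma 3(a) after $\mathsf u$. For a small $\epsilon_2>0$, put

$$
\mathcal B_{\mathsf u}=\{\theta:\chi_{\mathsf u,a}(\theta)>1-\epsilon_2\text{ for all }a\in\mathcal A_\iota\}.
$$

On this set $|\psi_a|>1-4\epsilon_2$ and $|\psi_a-\psi|^2\le8\epsilon_2$. Hence $|\psi_a\bar\psi_{a'}-1|\le14\sqrt{\epsilon_2}$ for $a,a'\in\mathcal A_\iota$.

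Let $\theta,\theta'\in\mathcal B_{\mathsf u}$ be at distance at most $\delta=1/(2C_0\xi)$, and choose $a,a'$ by Lemma 3(b). By (7), $\psi_a\bar\psi_{a'}$ is the product of $e^{\mathrm i\xi(\phi_a-\phi_{a'})}$ and a $4\epsilon_1\xi$-Lipschitz function. The latter has modulus at least $1/2$ at $\theta$. Between $\theta$ and $\theta'$, the phase of the first factor changes by an amount in $[c_1\xi|\theta-\theta'|,1]$. Therefore

$$
28\sqrt{\epsilon_2}\ge(c_1/4-4\epsilon_1)\,\xi|\theta-\theta'|\ge c_1\xi|\theta-\theta'|/8 .
$$

For a sufficiently small fixed $\epsilon_2$, we conclude that

$$
\theta,\theta'\in\mathcal B_{\mathsf u},\quad|\theta-\theta'|\le\delta\quad\Longrightarrow\quad|\theta-\theta'|\le C_0^{-L}\delta.\tag{9}
$$

*Step 3: counting.* Let $\mathsf u_t$ consist of the first $t$ blocks of $\mathsf w$, and put $I(\theta)=\{t<m:g_{\mathsf u_t}\theta\notin\mathcal B_{\mathsf u_t}\}$. By (8), $H_\emptyset(\theta)$ is the expected product of the factors $\chi\in[1/2,1]$ along the path. Given $\mathsf u_t$, the factor at a time $t\in I(\theta)$ has mean at most $1-c_2\epsilon_2$. Successive conditioning shows that the product, multiplied by $(1-c_2\epsilon_2)^{-|I(\theta)|}$, has mean at most one. Thus, for any $\eta>0$,

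$$
H_\emptyset(\theta)\le(1-c_2\epsilon_2)^{\eta m}+\mathbf{Pr}\{|I(\theta)|\le\eta m\}.\tag{10}
$$

Fix $\mathsf w$ and a set $I$. Working backward in $t$, we partition $\{\theta:I(\theta)=I\}$ into pieces whose images under $g_{\mathsf u_t}$ have diameter at most $C_0^{-L}\delta$.

At $t=m$ one piece suffices, because $g_{\mathsf w}$ contracts by $\xi^{-6}$. Going back one block gives diameters at most $\delta$, by (3). If $t\notin I$, then (9) restores the required bound. If $t\in I$, we split each piece into at most $C$ parts.

Consequently $\{\theta:|I(\theta)|\le\eta m\}$ is covered by $\sum_{j\le\eta m}\binom mjC^j$ balls of radius $1/\xi$. For small $\eta$ this number is at most $\xi^{c_0/2}$. Integrating (10) against $\mu$ proves the lemma. ∎

Fix $\epsilon=c_0/(4n)$ and $D=6/\epsilon$.

**Lemma 5 (Decay of radial oscillations).** There is $C$ such that the following holds for all large $|\xi|$. Let $|\xi|^{-\epsilon}\le R\le1$, and let $F_0(\theta,\lambda)$ be bounded by one and $|\xi|^D$-Lipschitz in $\theta$. Then

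$$
|P_R^k(e^{\mathrm i\xi y}F_0)|\le|\xi|^{-3}\quad\text{on }\mathbb X,\qquad\text{for all }k\ge C\log|\xi| .
$$

*Proof.* By conjugation we may take $\xi>0$. Put $F_k=e^{-\mathrm i\xi y}P_R^k(e^{\mathrm i\xi y}F_0)$ and $S_k=\sup_{\mathbb X}|F_k|$. Since $\mathbb X$ is invariant, $S_k$ is non-increasing. It therefore suffices to reach $\xi^{-3}$ at some $k=O(\log\xi)$. We consider only such $k$, large enough that $\tau^k\xi^D\le1$, and we suppose $S_k\ge\xi^{-3}$.

By (3)–(5), $F_k$ is Lipschitz in $\theta$ with constant $C(\xi+k/R+\tau^k\xi^D)\le\xi^2$.

Shifting the initial $y$ is equivalent to shifting all $k$ random thresholds. Differentiating their joint density gives $|\partial_y^NF_k|\le C_N(k/R)^N$. The sections of $\mathbb X$ in $y$ are half-lines, on which the Landau–Kolmogorov inequality states that

$$
\|F'\|_\infty\le C_N\|F\|_\infty^{1-1/N}\|F^{(N)}\|_\infty^{1/N}.
$$

Taking $N\ge6/\epsilon$ gives $|\partial_yF_k|\le S_k\xi^{2\epsilon}$ on $\mathbb X$. Moving first upward in $y$ and then in $\theta$, we obtain, for $z,z'\in\mathbb X$ with equal buffer lengths,

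$$
|F_k(z)-F_k(z')|\le S_k\xi^{2\epsilon}|y-y'|+\xi^2|\theta-\theta'|.\tag{11}
$$

Start the dithered loop at $z\in\mathbb X$, and take $b$ from (6) and $m$ from Lemma 4. Then

$$
|F_{k+mL+b}(z)|\le\mathbf E\,|F_{k+mL}(z(b))| .
$$

Partition the possible values of $z(b)$ into at most $Cb\,\xi^{3n\epsilon}$ cells of diameter at most $\xi^{-3\epsilon}$. The cells of probability below $\xi^{-c_0}$ have total probability at most $Cb\,\xi^{-c_0/4}$. In every other cell, (6) shows that the conditional law of $\theta(b)$ satisfies the hypothesis of Lemma 4.

Fix a point $z_*$ in such a cell. Let $\mathsf w$ be the modes of a dithered loop started at $z_*$, and define $G$ with $\zeta=F_k(z_*(mL))/S_k$. Drive a loop from any $z'$ in the cell with the same variables. By (5) and (11),

$$
|F_{k+mL}(z')|\le S_k|G(\theta')|+CS_k\big(m\xi^{-2\epsilon}+\xi^{-\epsilon}\big)+C\xi^{-4}.
$$

Lemma 4 now gives $S_{k+mL+b}\le\xi^{-c}S_k$. After at most $\lceil3/c\rceil$ repetitions we reach $\xi^{-3}$. ∎

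Let $\Upsilon_{R,k}(z)$ be the probability that the actual loop started at $z$ visits $\{|y|\le R\}$ by time $k$.

**Lemma 6 (Visits to the layer).** The function $\Upsilon_{R,k}$ has a $C/R$-Lipschitz majorant $h$, with values in $[0,1]$, such that for every $\eta>0$,

$$
\sup_{\theta,\lambda}\int h(\theta,y,\lambda)\,dy\le C_\eta Re^{\eta k}.
$$

*Proof.* Fix $\theta$, $\lambda$ and the sequence $\nu$. We count the mode words of length $k$ that occur as $y$ varies. Each of the two half-lines with $|y|>C_0k$ gives one word. Divide the remainder into $O(k/\delta)$ intervals of length $\delta$.

Within one interval, the tree of trigger decisions can branch at time $t$ only if all trajectories through that node have $|y(t)|\le\delta$. By Lemma 2, for small $\delta$ each path has at most $\eta k+J$ branchings. The total number of words is therefore at most $C_\eta(k+1)2^{\eta k}$.

For each word and each time, the initial values $y$ that give a visit to $\{|y|\le2R\}$ lie in an interval of length $4R$. Averaging over $\nu$ gives $\int\Upsilon_{2R,k}\,dy\le C_\eta Re^{\eta k}$.

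Now suppose $C\operatorname{dist}(z,z')\le R$, and drive both loops with the same $\nu$. If the loop from $z$ avoids $\{|y|\le2R\}$, then the loop from $z'$ makes the same decisions and avoids $\{|y|\le R\}$. Hence

$$
h(z)=\sup_{z'}\{\Upsilon_{R,k}(z')-C\operatorname{dist}(z,z')/R\}
$$

satisfies $\Upsilon_{R,k}\le h\le\Upsilon_{2R,k}$. ∎

The next result passes from a scale $r$ to the much finer scale $r_+=r^{3/\epsilon}$. Put $k_r=\lceil C_2\log(1/r)\rceil$, with $C_2$ a sufficiently large constant, and abbreviate $\Upsilon_r=\Upsilon_{r^\epsilon,k_r}$.

**Lemma 7 (Change of scale).** Let $r$ be small and $R=r^\epsilon$.

(a) Two dithered loops started in $\mathbb X$ at distance at most $r^2$ can be coupled so that, with probability at least $1-Cr$, their distance at time $k_r$ is at most $r_+^2$.

(b) $P_R^{k_r}\Upsilon_{r_+}\le Cr$ on $\mathbb X$.

*Proof.* Write $k=k_r$. Take a Schwartz function $\Psi$ whose Fourier transform is one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Psi_r(y)=\Psi(y/r)/r$, and let $*$ denote convolution in $y$. We claim that if $|h|\le1$ and $h$ is $r^{-D}$-Lipschitz, then

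$$
|P_R^k(h-\Psi_r*h)|\le r\quad\text{on }\mathbb X.\tag{12}
$$

With $r'=r^{D+2}$ we have $|h-\Psi_{r'}*h|\le Cr^2$. Fix the initial state, and let $h_1$ be $h$ set to zero where $|y-y(0)|>C_0k+1$. At reachable states, replacing $h$ by $h_1$ changes either convolution by at most $Cr^2$.

The function $(\Psi_{r'}-\Psi_r)*h_1$ contains only frequencies $1/r\le|\xi|\le2/r'$. For large $C_2$, Lemma 5 applies at each of them, with $F_0$ the Fourier transform of $h_1$ divided by $Ck$. Fourier inversion bounds this contribution by $Ck\int_{1/r}^\infty\xi^{-3}d\xi\le Ckr^2$. This proves (12).

The function $\Psi_r*h$ is bounded by $C$, is $C/r$-Lipschitz in $y$, and is $Cr^{-D}$-Lipschitz in $\theta$. For $\operatorname{dist}(z,z')\le r^2$, (3)–(5) and (12) thus give

$$
|P_R^kh(z)-P_R^kh(z')|\le2r+C\big(k/R+1/r+\tau^kr^{-D}\big)r^2\le Cr .
$$

Since $r_+^2=r^D$, Kantorovich duality for the metric $\min\{1,\operatorname{dist}/r_+^2\}$ proves (a).

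For (b), let $h$ be the majorant of $\Upsilon_{r_+}$ from Lemma 6. The layer has half-width $r_+^\epsilon=r^3$, and $k_{r_+}=O(\log(1/r))$. Choosing $\eta$ small gives $\int h\,dy\le Cr^2$, and so $|\Psi_r*h|\le Cr$. Now apply (12). ∎

## VI. Ergodicity with the Anytime Algorithm

We first show that two actual loops can be brought close to each other, far from the trigger.

**Lemma 8 (Approach).** Given a compact set $\mathbb K\subset\mathbb X$ and $\delta,Y>0$, there are $T_0\in\mathbb N$ and $c_3>0$ with the following property. With probability at least $c_3$, two independent loops started in $\mathbb K$ are at time $T_0$ within distance $\delta$ and both have $y\ge Y$.

*Proof.* Put $\vartheta(a)=\log(\ell^TM_av/\alpha_0^{|a|})$. This vanishes on the empty word and is unchanged by appending zeros. Moreover,

$$
\vartheta(a0^ja')\to\vartheta(a)+\vartheta(a')\quad\text{as }j\to\infty .
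$$

Hence the closure of the set of differences $\vartheta(a)-\vartheta(a')$ is a subgroup of $\mathbb R$.

If it were discrete, the limit would be attained for all large $j$. That is,

$$
\ell^TM_{a'}\big(A^j/\alpha_0^j-v\ell^T\big)M_av=0 .
$$

The vectors $M_av$ with $|a|<n$ span $\mathbb R^n$, as do the corresponding rows $\ell^TM_{a'}$. So $A^j$ would have rank one, contradicting invertibility. The subgroup is therefore $\mathbb R$.

First empty both buffers by $\Lambda$ steps with $\nu=0$. The resulting offsets $\log(\ell^Tx/\ell^Tx')$ form a bounded set. Finitely many pairs of words, all of one length, suffice to approximate each offset within $\delta/2$ by some $\vartheta(a')-\vartheta(a)$.

Let $\nu$ spell $0^ja0^j$ in the first loop and $0^ja'0^j$ in the second. For large $j$ these are also the modes, because the middle letters are applied outside the ball. Uniformly in $x$,

$$
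A^jM_aA^jx=\alpha_0^{2j+|a|}\big(e^{\vartheta(a)}(\ell^Tx)\,v+o(1)\big).
$$

A sufficiently large fixed $j$ proves the lemma. ∎

Call $h(x,\lambda)$ a *test function* if $|h|\le1$ and $h$ is 1-Lipschitz in $x$ on each of the sets $\{|x|<d\}$ and $\{|x|\ge d\}$. The indicator of a transmission is one example.

**Theorem 2 (Unique ergodicity and exponential convergence).** Suppose that Assumptions 1, 4 and 5 hold. Then the loop (1), (2) has exactly one invariant probability measure $\pi$ on $(\mathcal C\setminus\{0\})\times\{0,\dots,\Lambda\}$. There are $C,c>0$ such that, for every initial state in this set and every test function $h$,

$$
\big|\mathbf E\,h(z(k))-\mathbf E_\pi h\big|\le C\big(|x(0)|^s+|x(0)|^{-s}\big)e^{-ck},\qquad k\ge0.\tag{13}
$$

Furthermore, $\frac1T\sum_{k<T}h(z(k))\to\mathbf E_\pi h$ almost surely.

*Proof.* Fix $k$ and two initial states in $\mathbb X$. Put $W=1+|x|^s+|x'|^s$. We couple the two actual loops in phases. In each phase, each loop receives i.i.d. values of $\nu$ that are independent of all earlier phases. Both marginal laws are therefore correct.

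*Step 1: waiting.* Run the loops independently. By Lemma 1, there is $k_1$ such that every $k_1$ steps at least halve the expectation of $W$, unless both states lie in a fixed compact set $\mathbb K\subset\mathbb X$. The waiting time $T_{\rm w}$ until both lie in $\mathbb K$, checked every $k_1$ steps, thus satisfies

$$
\mathbf E\,2^{T_{\rm w}/k_1}\le W.\tag{14}
$$

*Step 2: an attempt.* Fix a small $r_0$ and put $r_{j+1}=(r_j)_+$. An attempt starts in $\mathbb K$ with the phase of Lemma 8, for $\delta=r_0^2$ and $Y=C_0k_{r_0}+2$. It fails if the event in that lemma does not occur. Otherwise it continues with stages $j=0,1,\dots$, of lengths $k_{r_j}$.

In stage $j$, couple the endpoints of two dithered loops by Lemma 7(a), with $r=r_j$. Draw the driving variables of each conditionally on its endpoint, and use these values of $\nu$ in the actual loops. The attempt fails if an actual loop visits $\{|y|\le r_j^\epsilon\}$, or if the dithered endpoints are more than $r_{j+1}^2$ apart. If it does not fail, the actual and dithered endpoints coincide.

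There is one exception. A stage that starts by time $k$ and ends after time $k$ is run with common $\nu$. It fails only through a visit to its layer. If it does not fail, the construction stops.

The layer cannot be reached in stage 0, so that stage fails with probability at most $Cr_0$. For $j\ge1$, the probability of a first failure in stage $j$ is at most $Cr_{j-1}$. Indeed, Lemma 7(b), applied to stage $j-1$, bounds the probability of a visit to the layer, and Lemma 7(a) bounds that of distant endpoints.

Choose $r_0$ so that these probabilities sum to at most $1/2$. An attempt then fails with probability at most $1-c_3/2$.

*Step 3: repetition.* After a failure, wait as in Step 1 and try again. An attempt that fails in stage $j\ge1$ has duration

$$
T_{\rm f}\le T_0+C\log(1/r_j)\le C'\log(1/r_{j-1}).
$$

By Step 2, $T_{\rm f}$ therefore has a uniformly bounded exponential moment on the event of failure. When the attempt ends, $W\le Ce^{CT_{\rm f}}$ by (4). From (14) and Jensen's inequality, for small $c$,

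$$
\mathbf E\{e^{c(T_{\rm f}+T_{\rm w})};\ \text{failure}\}\le1-c_3/4 .
$$

Let $T_*$ be the starting time of the attempt that does not fail. Summing over the number of failures gives $\mathbf E e^{cT_*}\le CW(0)$.

Suppose $T_*\le k/2$ and $k\ge2T_0$. Then $k$ lies in a stage $j$ with $\log(1/r_j)\ge ck$. The loops start that stage within distance $r_j^2$, use the same $\nu$, and avoid the much wider layer. So at time $k$ they have equal buffer lengths, lie on the same side of the sphere, and satisfy $|x(k)-x'(k)|\le Ce^{-ck}|x(k)|$. Using $\min\{1,t\}\le t^s$ and Lemma 1, we obtain

$$
|P^kh(z)-P^kh(z')|\le C(1+|x|^s+|x'|^s)e^{-ck},\qquad z,z'\in\mathbb X.\tag{15}
$$

*Step 4: conclusion.* Theorem 1 provides an invariant $\pi$ on the closed set $\mathbb X$, with $\mathbf E_\pi|x|^s<\infty$. Integrating (15) over $z'\sim\pi$ proves (13) on $\mathbb X$.

Any other non-zero state in $\mathcal C$ evolves in mode 0 until it enters $\mathbb X$. It does so at a bounded point, within $C(1+\log(1/|x|))$ steps. This gives (13) in general, after decreasing $c$. Uniqueness follows from (13) by dominated convergence.

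Finally, $\mathbf E\{|x(j)|^s+|x(j)|^{-s}\}$ is bounded in $j$. By (13) and the Markov property, the mean-square error of the time average is $O(1/T)$. The Borel–Cantelli lemma gives convergence along the squares $T=1,4,9,\dots$. Boundedness of $h$ extends it to all $T$. ∎

We can now determine how the threshold affects the use of the channel.

**Theorem 3 (Channel utilization).** Under Assumptions 1, 4 and 5 there is $U\in(0,1)$, independent of $d$, with the following properties.

(a) For every $d>0$ and $x(0)\in\mathcal C\setminus\{0\}$, the fraction of instants with a transmission tends to $U$ almost surely. The stationary state for threshold $d$ is distributed as $d$ times that for threshold one.

(b) Add a disturbance with $|w(k)|\le\bar w$ to the plant equation, where each $\nu(k)$ is independent of all earlier $\nu$ and $w$. Start with an empty buffer and $x(0)\in\mathcal C$, $|x(0)|\ge d$. Then, uniformly over such disturbances and initial states,

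$$
\lim_{d\to\infty}\ \limsup_{T\to\infty}\Big|\frac1T\sum_{k<T}\mathbf{Pr}\{|x(k)|\ge d\}-U\Big|=0 .
$$

*Proof.* The substitution $x\mapsto x/d$ reduces every threshold to one. Put $U=\pi\{|x|\ge1\}$, so that (a) follows from Theorem 2. If $U=0$, then $\ell^Tx$ would grow geometrically in stationarity. If $U=1$, the stationary loop would be untriggered and tend to zero. Both are impossible.

For (b), buffered inputs use predictions that are at most $\Lambda$ steps old. After rescaling, $x(k+1)=M_{\sigma(k)}x(k)+\tilde w(k)$ with $|\tilde w(k)|\le C\bar w/d$. Nominal successors of states in $\mathbb X$ have distance at least $c$ from its complement. So $\mathbb X$ remains invariant for large $d$.

Let $\Phi_j$ be the matrix product from time $j$ to time $k$ of the untriggered loop started from $z(j)$. Expanding from the last silent instant gives

$$
|x(k)|^s\le\|\Phi_0\|^s|x(0)|^s+C\sum_{j=1}^k\|\Phi_j\|^s .
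$$

Hence Lemma 1 persists. By continuity over $J$ steps, Lemma 2 also persists for large $d$, with $\delta/2$ in place of $\delta$.

Take any sequence of such systems with $d\to\infty$, and averaging times $T\ge d+|x(0)|^s$. As in Theorem 1, the averaged laws are tight and their limits do not charge the sphere. For bounded Lipschitz $h$ they satisfy $|\mu(Ph)-\mu(h)|\le C(1/T+\bar w/d)$. Every limit is therefore invariant on $\mathbb X$, and so equals $\pi$. This proves (b). ∎

## VII. Genericity

It remains to show that Assumption 5 is typical. Let $\mathcal P$ be the open set of triples $\omega=(A,B,K)$ for which $M_0$ and $M_1$ strictly preserve a common proper cone, in the sense of Assumption 4.

**Theorem 4 (Almost every loop is generic).** For all $n\ge2$ and $p\ge1$, Assumption 5 holds for Lebesgue-almost every $\omega\in\mathcal P$. The exceptional set does not depend on $d$, $\Lambda$, $q$ or the $p_j$.

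*Proof.* Almost every $A$ has distinct eigenvalues, and hence finitely many invariant subspaces. Each non-trivial one is invariant under $BK$ only for a null set of $(B,K)$. Invertibility is also generic, so part 1 follows. On each ray $\{(tA,B,tK):t>0\}$, part 2 fails for only countably many $t$. We turn to part 3.

*Step 1: a bounded holomorphic family.* The set $\mathcal P$ is connected. To see this, shrink $K$ and then $B$ to zero, and move $A$ linearly to $v\ell^T$. The same cone is strictly preserved throughout. The pairs with $\ell^Tv=1$ form a connected set, and each $v\ell^T$ strictly preserves a narrow cone around $v$.

We use the following observation twice. Suppose that $|\ell^Tx'|\ge c|x'|$ on a set $\mathcal U\subset\mathbb C^n$, and that $M$ maps the complex ball of radius $c|x|$ about $x$ into $\mathcal U\setminus\{0\}$. Then

$$
\|M\|\,|x|\le C|\ell^TMx|.\tag{16}
$$

Indeed, $\ell^TM$ has no zero on the ball, so $|\ell^TMx|\ge c|x|\,|\ell^TM|$. Also $|Mx'|\le C|\ell^TM|\,|x'|$ on the ball, so $\|M\|\le C|\ell^TM|$.

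At a point of $\mathcal P$, take $\mathcal U=\mathbb C\cdot(\mathcal C+\mathrm i\mathcal C)$. Both matrices map $\mathcal U\setminus\{0\}$ into its interior, and so do small complex perturbations of them. The dominant spectral projection $v\ell^T$ of $A$ is locally holomorphic. Hence so is

$$
N_a=\ell^TM_av=\operatorname{tr}(v\ell^TM_a).
$$

By (16) with $x=v$, the matrices $M_a/N_a$ are holomorphic on a connected complex neighborhood of $\mathcal P$. They are locally bounded there, uniformly in $a$.

A *fork* is a pair of words of equal length with different last letters. For a fork define the quadratic form

$$
Q_{a,a'}(x)=\frac{(M_ax)_1(M_{a'}x)_2-(M_ax)_2(M_{a'}x)_1}{N_aN_{a'}} .
$$

Fix $J>n$. Consider all tuples

$$
Q_j(x)=Q_{a_j,a_j'}(M_{\mathsf u_j}x),\qquad j=0,\dots,2^n,\tag{17}
$$

where the $(a_j,a_j')$ are forks and the $\mathsf u_j$ are distinct words of length $J$.

*Step 2: one good parameter.* For a small $\varepsilon>0$, define

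$$
(M_\sigma x)_1=\sum_{i=1}^n(1+i\sigma)x_i,\qquad(M_\sigma x)_{i+1}=\varepsilon^ix_i\quad(1\le i<n).
$$

These matrices are invertible and differ by rank one. They therefore arise from some $\omega_*$, for every $p\ge1$. Put

$$
\mathcal U_t=\Big\{x\in\mathbb C^n:\sum_{i\ge2}|x_i|\le\frac{t\,|x_1|}{10(n+1)}\Big\}.
$$

Each $M_\sigma$ maps $\mathcal U_1$ into $\mathcal U_{1/2}$. For non-zero $x\in\mathcal U_1$, the ratio $\varepsilon(M_\sigma x)_1/(M_\sigma x)_2$ is within $1/10$ of $1+\sigma$. In particular, the real points of $\mathcal U_1$ with $x_1\ge0$ form a strictly invariant cone, so $\omega_*\in\mathcal P$. Applying (16) to the first coordinate gives, for every fork,

$$
|Q_{a,a'}(x)|\ge c|x|^2\quad\text{on }\mathcal U_{1/2}.\tag{18}
$$

We claim that, for each complex $x\ne0$, at most $2^n$ words $\mathsf u$ of length $J$ have $M_{\mathsf u}x\notin\mathcal U_{1/2}$. Say that $\sigma$ *cancels* at $x$ if $|(M_\sigma x)_1|\le\varepsilon^{1/2}\|x\|_\infty$. A letter that does not cancel sends $x$ into $\mathcal U_{1/2}$, where it stays.

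Call an index $i$ *large* if $|x_i|\ge\varepsilon^{1/3}\|x\|_\infty$. If a letter cancels, at least two indices are large. If both letters cancel, at least three are large, because all $2\times2$ minors of the array $(1+i\sigma)$ are non-zero.

Let $i_0(x)$ be the least large index. After a cancelling step, coordinate $i_0+1$ has modulus at least $\varepsilon^{i_0+1/3}\|x\|_\infty$. All later coordinates have modulus at most $\varepsilon^{i_0+1}\|x\|_\infty$. So the new vector has no large index above $i_0+1$.

Thus $i_0$ has not increased if a letter cancels at the new vector, and it has decreased if both do. Each path of cancelling steps therefore branches at most $n$ times, which proves the claim. Together with (18), it shows that at $\omega_*$ every tuple (17) satisfies

$$
\max_j|Q_j(x)|\ge c_J\quad\text{for all complex unit vectors }x.\tag{19}
$$

*Step 3: almost every parameter.* By elimination theory, there are finitely many polynomials in the coefficients of the $Q_j$ that vanish together exactly when the forms have a common non-zero complex root. By (19) and boundedness of the coefficients, for each tuple one of these polynomials defines a holomorphic function $F(\omega)$ with $|F(\omega_*)|\ge c$. These functions are locally uniformly bounded.

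For any real unit vector $x$, the forms $Q_j(\cdot)-Q_j(x)(x^T\cdot)^2$ have a common root. Since polynomials are locally Lipschitz,

$$
|F(\omega)|\le C\max_j|Q_j(x)|.\tag{20}
$$

By Montel's theorem, the closure of the family of functions $F$ is compact. It does not contain the zero function. At a given point of $\mathcal P$, each member of the closure therefore has a non-zero derivative of some order $j\ge0$ in some real direction. This persists for nearby functions and points.

A real function on an interval with $|f^{(j)}|\ge c$, $j\ge1$, satisfies $\mathrm{Leb}\{|f|\le t\}\le Ct^{1/j}$. We apply this to real or imaginary parts and take a finite cover of the family. On a neighborhood of the given point this gives

$$
\mathrm{Leb}\{\omega:|F(\omega)|\le t\}\le Ct^c\quad\text{for all }F .
$$

There are at most $Ce^{Cb}$ tuples whose forks have length at most $b$. By the Borel–Cantelli lemma and (20), for almost every $\omega$ and every $J$ there is $C_3$ such that, for all large $b$, all these tuples satisfy

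$$
\max_j|Q_j(x)|\ge e^{-C_3b}|x|^2,\qquad x\in\mathbb R^n.\tag{21}
$$

*Step 4: counting words.* Let $\mathcal W$ be the set of words of length $b$ with $|g_a\theta-\theta'|\le e^{-C_4b}$. Call a prefix *shared* if it has at least two extensions in $\mathcal W$.

Suppose that a word $\mathsf w$ has $2^n+1$ shared extensions $\mathsf w\mathsf u_j$ with $|\mathsf u_j|=J$. For each $j$, take two of the extensions in $\mathcal W$ and remove the prefix $\mathsf w\mathsf u_j$ and their longest common suffix. This leaves a fork $(a_j,a_j')$. The lower bound in (3) gives

$$
|Q_j(g_{\mathsf w}\theta)|\le C\,C_0^be^{-C_4b}\quad\text{for all }j .
$$

This contradicts (21) if $C_4>C_3+\log C_0$ and $b$ is large.

Hence there are at most $2^{nj}$ shared prefixes of length $jJ$. If $|\mathcal W|\ge2$, each word of $\mathcal W$ is determined by its longest shared prefix of length divisible by $J$ and at most $J$ further letters. Thus $|\mathcal W|\le2^{J+1}2^{nb/J}$. Taking $J$ large proves part 3. ∎

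## VIII. Examples

We first give a loop for which all hypotheses can be checked by hand:

$$
A=\begin{bmatrix}0.9&0.6\\0.3&0.3\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad K=\begin{bmatrix}-0.75&-0.3\end{bmatrix}.
$$

As in the first example of [1], take $\Lambda=4$, $p_j=0.2$ and $q=0.75$.

Both $M_0$ and $M_1$ are positive and invertible, and $\alpha_0\approx1.12$. Their induced 1-norms are $1.2$ and $0.6$. Since $\mathbf{Pr}\{\nu=0\}=0.4$, Assumption 4 holds on the positive quadrant with $s=1$ and $\gamma=0.84$.

The eigenvectors $(1,0)$ and $(2,-5)$ of $BK$ are not eigenvectors of $A$, which gives Assumption 5.1. The matrices $\frac{20}3M_\sigma$ have integer entries. An eigenvalue of $M_a$ with modulus one would thus make $(20/3)^{2|a|}$ an algebraic integer, so Assumption 5.2 holds.

Finally, $x_1/x_2$ lies in $[2,3]$ after mode 0 and in $[1/2,1]$ after mode 1. By (3), distinct words of length $b$ give directions at least $cC_0^{-b}$ apart, which gives Assumption 5.3. Theorems 2 and 3 therefore apply.

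Next, we show that genericity cannot be omitted. Let $A$ have a simple controllable eigenvalue $\alpha_0>1$, with all its other eigenvalues of modulus below some $\alpha_1\in(0,1)$. Consider a modal feedback, whose rows are multiples of $\ell^T$, that moves $\alpha_0$ to $\alpha_1$. Choose a norm on $\ker\ell^T$ in which $A$ has gain below $\alpha_1$. For large $H$, both matrices strictly preserve the cone

$$
\{x:\|x-v\ell^Tx\|\le H\ell^Tx\}.
$$

Assumption 2 holds with $V=|x|$ when $\mathbf{Pr}\{\nu=0\}$ is small. However, $\ell^TM_\sigma=\alpha_\sigma\ell^T$. The function

$$
\exp\Big(2\pi\mathrm i\,\frac{\log\ell^Tx}{\log(\alpha_0/\alpha_1)}\Big)
$$

is therefore multiplied by the same constant in both modes. This constant has modulus one and differs from one. Hence the law of the state does not converge from any non-zero initial state in the cone.

The same argument covers every scalar loop with $0<A+BK<1<A$. For $n\ge2$, by contrast, Theorems 2 and 4 give exponential convergence after almost every small perturbation of $(A,B,K)$.

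## IX. Conclusions

For almost every cone-preserving linear loop of order at least two, with an unstable plant and a stable untriggered loop, random dropouts and processor availability produce a unique equilibrium law on the cone minus the origin. Convergence is exponential, and the long-run channel utilization does not depend on the threshold. This answers, for that class, the questions on ergodicity and convergence rates raised in [1].

The proof gives no useful numerical value for the rate, and it does not treat initial states outside the cone. Uniqueness and convergence remain open for linear loops without an invariant cone and for non-linear plants, where we have established only the stationarity result of Theorem 1.

## References

[1] D. E. Quevedo, V. Gupta, W.-J. Ma, and S. Yüksel, "Stochastic stability of event-triggered anytime control," *IEEE Trans. Automat. Contr.*, vol. 59, 2014; arXiv:1312.2390.

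[2] D. E. Quevedo and V. Gupta, "Sequence-based anytime control," *IEEE Trans. Automat. Contr.*, vol. 58, 2013.

[3] T. V. Dang, K. V. Ling, and D. E. Quevedo, "Stability analysis of event-triggered anytime control with multiple control laws," arXiv:1804.07876.

[4] W. Liu, D. E. Quevedo, Y. Li, and B. Vucetic, "Anytime control under practical communication model," arXiv:2012.00962.

[5] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Cambridge University Press, 2009.

[6] R. Zurkowski, S. Yüksel, and T. Linder, "On rates of convergence for Markov chains under random time state-dependent drift criteria," *IEEE Trans. Automat. Contr.*, vol. 61, 2016.

[7] S. Nishida and K. Okano, "Linear quadratic control with event-based control actions: Performance beyond periodic control," arXiv:2611.27416.

[8] G. de A. Gleizer and M. Mazo Jr., "Chaos and order in event-triggered control," arXiv:2201.04462.

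[9] A. A. Borovkov, "A limit distribution for an oscillating random walk," *Theory Probab. Appl.*, vol. 25, 1981.

[10] V. Vysotsky, "Stationary switching random walks," arXiv:2403.04620.

[11] D. Dolgopyat, "On decay of correlations in Anosov flows," *Ann. of Math.*, vol. 147, 1998.

[12] S. Dyatlov and L. Jin, "Dolgopyat's method and the fractal uncertainty principle," *Anal. PDE*, vol. 11, 2018.

[13] J. Li, "Fourier decay, renewal theorem and spectral gaps for random walks on split semisimple Lie groups," *Ann. Sci. Éc. Norm. Supér.*, vol. 55, 2022.

[14] V. Baladi and C. Liverani, "Exponential decay of correlations for piecewise cone hyperbolic contact flows," *Comm. Math. Phys.*, vol. 314, 2012.

[15] J. Buzzi, "Piecewise isometries have zero topological entropy," *Ergodic Theory Dynam. Systems*, vol. 21, 2001.

[16] M. Hairer, "Exponential mixing properties of stochastic PDEs through asymptotic coupling," *Probab. Theory Related Fields*, vol. 124, 2002.

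[17] J. P. Bell, D. Ghioca, and T. J. Tucker, "The dynamical Mordell–Lang problem for Noetherian spaces," *Funct. Approx. Comment. Math.*, vol. 53, 2015.

[18] J. B. Lasserre, "Invariant probabilities for Markov chains on a metric space," *Statist. Probab. Lett.*, vol. 34, 1997.

[19] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014.

[20] B. Solomyak and Y. Takahashi, "Diophantine property of matrices and attractors of projective iterated function systems in $\mathbb{RP}^1$," arXiv:1902.11059.

[21] H. H. Rugh, "Cones and gauges in complex spaces: Spectral gaps and complex Perron–Frobenius theory," *Ann. of Math.*, vol. 171, 2010.

[22] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Invent. Math.*, vol. 4, 1967.

[23] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.
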